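\documentclass[a4paper,12pt]{article}
\usepackage[top=0.75in,bottom=1in,left=0.75in,right=0.75in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{expl}{Example}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\proj}{proj}

\begin{document}
\title{\LARGE\bf A Minimax Theorem for Competing Mechanisms\\ in the Sponsored Search Market}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Models of competing search engines usually fix the selling rule and let each engine choose a price, a reserve or an auction format. We let two engines with limited supply choose the mechanism itself. They face a continuum of budget-constrained advertisers with additive private values, and each engine has its own data on them. We assume that values have a bounded density, that there is no aggregate uncertainty and, if there are several keywords, that budgets have full support. We first prove a minimax theorem: the revenue that an engine can guarantee against all mechanisms equals the revenue to which its rival can hold it. Ordinary Lagrangian duality does not suffice for this, and the proof uses a topological duality. We deduce that a pure equilibrium always exists, characterize all equilibrium outcomes, and show that equilibrium revenues become unique in the limit where budgets bind. With one keyword per engine and advertisers who only maximize value, with budgets independent of values and data, market shares are the value of a simple bidding game. In that setting an engine keeps, whatever data its rival has, at least a fraction $\kappa$ of its full-information share. We determine the best such $\kappa$, which lies between $0.75$ and $0.77$.
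\end{abstract}

\section{Introduction}
A search engine sells a limited supply of user attention to advertisers who have limited budgets. Most advertisers can also buy from a rival, and money spent at one engine is not available at the other. Liu and Chiu \cite{LC} modeled this duopoly in order to learn whether it has a stable state, whether the inferior engine survives, and how it compares with monopoly. In their model each engine charges all its advertisers one market-clearing price for one keyword.

An engine can do much more than this. It can use its data to quote personal prices, give volume discounts, bundle keywords and ration at random, and it can revise all of these as demand changes. Such freedom can destroy the uniform-price prediction. With personalized prices, a market with two sellers may have no stable state at all \cite{LT}. The questions of \cite{LC} should therefore be asked of a game in which the engines choose their \emph{mechanisms}.

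The main difficulty comes from the supply constraints. Whether an engine can honor its offers depends on what its rival offers, so a mechanism has to react to the market. The two reactions then feed on each other. Even in zero-sum games, constraints that couple the players are known to break the minimax theorem \cite{THZ}. We show that it can be recovered.

Our results concern two engines and a continuum of advertisers with additive values and integer budgets, without aggregate uncertainty. The first three hold under Assumption \ref{as:main} (a bounded density of values, bounded allocations and, with several keywords, full-support budgets). The key contributions are:
\begin{itemize}
\item \emph{A minimax theorem.} Each engine $k$ has a value $V_k$. It has a mechanism that earns at least $V_k$ in every outcome against every mechanism, and its rival has one that holds it to at most $V_k$ in the same sense. Each of these mechanisms monitors only its own aggregate demand. The value is a mountain-pass level of a function with one variable per keyword (Theorem \ref{th:minimax}).
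\item \emph{Existence and characterization of equilibrium.} There is a pure equilibrium from which no deviation to any mechanism is profitable, however the market settles afterwards. The equilibrium outcomes are exactly the feasible outcomes that give each engine at least its value (Theorem \ref{th:eq}).
\item \emph{Uniqueness when budgets bind.} If advertisers put weight $\eta$ on unspent money, every equilibrium gives engine $k$ revenue $V_k+O(\eta^{1/3})$ (Theorem \ref{th:unique}).
\item \emph{Market shares and the value of data.} Take one keyword per engine, $\eta=0$, and budgets independent of values and data (Assumption \ref{as:fisher}). Then the shares are the value of a bidding game with no supply constraints (Theorem \ref{th:token}). Whatever data the engines have, each keeps more than three quarters of its full-information share, and we find the exact constant (Theorem \ref{th:data}).
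\end{itemize}

Section \ref{sec:related} reviews earlier work and Section \ref{sec:model} sets up the model. Section \ref{sec:duo} solves the duopoly and compares it with monopoly. Section \ref{sec:bind} treats binding budgets, and Section \ref{sec:concl} concludes.

\section{Related Work}\label{sec:related}
Two lines of research are relevant. The first studies competing ad platforms within a fixed family of selling rules: market-clearing prices \cite{LC}, reserve prices \cite{APZ}, or a choice of auction format \cite{PST,APSZ}. Closest to our market is the work of Li and Tang \cite{LT} on price competition in Fisher markets with finitely many buyers. They show that competitive prices are stable when all buyers must be treated alike, and that stability can fail altogether with personalized prices. They recover it in a class of duopolies by allowing price matching.

The second line studies competition in general mechanisms, starting from McAfee \cite{McAfee} and Epstein and Peters \cite{EP}. The folk theorems of \cite{Yam,PT} support many outcomes by selecting an unfavorable continuation equilibrium after a deviation, and they are sensitive to the modeling of participation and communication \cite{ACMP1,ACMP2}. Equilibria that deter deviations in \emph{every} continuation are called strongly robust \cite{EP,Han}. Peck \cite{Peck} considers firms with fixed capacities and a continuum of consumers, as we do. For a single good bought from one firm, he shows that competitive fixed prices form an equilibrium, and so do auctions with entry fees under regularity conditions. Babaioff et al.\ \cite{BGLS} solve mechanism competition between two differentiated sellers for one buyer with known values. We know of no earlier minimax or general existence theorem for mechanism competition between differentiated, capacity-constrained sellers with privately informed buyers.

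Several of our tools are borrowed. Replacing a mechanism by the menu it presents is standard \cite{Peters}, as is supporting an outcome by a threat. Our covering lemma is the cup-product argument of Lusternik and Schnirelmann, and in the plane it is a form of the Hex theorem \cite{Gale}. Minimax levels defined by cohomology, and their duality, are familiar in symplectic topology \cite{Vit}. The auxiliary game of Section \ref{sec:bind} is a first-price auction with spiteful bidders \cite{MSR}. Its full-information solution matches the proportional shares in Friedman's advertising game \cite{Fried} and in poorman bidding games \cite{AHI}. Randomized bids are used for robust guarantees against budgeted opponents in \cite{LHFBT}.

\section{The Market Model}\label{sec:model}

\subsection{Advertisers and Offers}
There are two engines $k\in\{1,2\}$, and $l$ always denotes the rival of $k$. Engine $k$ has $d_k$ keywords and a supply vector $S_k\in\R^{d_k}$ with positive entries. There is a unit mass of advertisers. Each has values $v=(v_1,v_2)\in\R^{d_1}\times\R^{d_2}$ and a budget $B\in\{1,\dots,\bar b\}$, counted in the smallest unit of money. Engine $k$ observes only a signal $s_k$ about the advertiser, taken from a finite set. We call $s_k$ its \emph{data}. The distribution of $(v,B,s_1,s_2)$ is commonly known, and $R=\E B$ is the total budget.

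An advertiser who buys the bundle $x_k$ from engine $k$ for an integer payment $t_k$ has utility
\[
v_1\cdot x_1+v_2\cdot x_2-\eta\,(t_1+t_2),\qquad\text{subject to } t_1+t_2\le B .
\]
Here $\eta\in(0,1]$ is the weight of money. The utility in \cite{LC} is the case $d_1=d_2=1$, $\eta=1$ and $v_2=\rho v_1$, where $\rho$ is the advertiser's discount factor for engine 2.

\begin{assumption}\label{as:main}
(a) Given $(B,s_1,s_2)$, the vector $v$ has a bounded density on $[\underline v,\bar v]^{d_1+d_2}$, where $\underline v>0$. (b) No advertiser can be given more than $\bar x$ units of a keyword. (c) Either $d_1=d_2=1$, or there is $\gamma>0$ such that $\Pr(B=b\mid v,s_1,s_2)\ge\gamma$ for $b=1,\dots,\bar b$.
\end{assumption}

The assumption is in force until Section \ref{sec:one}. It allows values, budgets and data to be correlated.

A \emph{menu} $m$ of engine $k$ lists, for each payment $t\le\bar b$, a compact set $m(t)\subseteq[0,\bar x]^{d_k}$ of bundles, with $0\in m(t)$ and $m(0)=\{0\}$. A \emph{policy} assigns a menu to each signal. Policies form a compact space in the Hausdorff metric. An \emph{offer} $\sigma_k$ is a probability distribution over policies, drawn independently for each advertiser and independently of the rival's draw. The set $\Sigma_k$ of offers is convex, and it is compact and metrizable in the weak topology. The null offer, which sells nothing, is written $0$.

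Every advertiser makes a best affordable choice from its two menus. For a profile $\sigma=(\sigma_1,\sigma_2)$, let $r_k(\sigma)=\E t_k$ be the revenue of engine $k$ and $D_k(\sigma)=\E x_k$ its demand. The profile is \emph{feasible} if $D_k(\sigma)\le S_k$ for both engines. Clearly $r_k\ge0$ and $r_1+r_2\le R$, and $D_k=0$ when $\sigma_k=0$.

\begin{lem}\label{lem:basic}
The functions $r_k$ and $D_k$ are continuous, and affine in each offer. There is a constant $\Gamma$, independent of $\eta$, such that $D_k(\sigma_k,\sigma_l)\le\Gamma D_k(\sigma_k,0)$ for all profiles.
\end{lem}
\begin{proof}
Fix $B$ and two menus. The optimal utility is convex in $v$ and each optimal $(x_1,x_2)$ is a subgradient, so the optimal bundles are unique for almost every $v$. Since $\eta>0$, each $t_k$ is then the least payment at which $x_k$ is listed. The set of affordable choices varies continuously with the menus, so a unique optimal choice does too. Dominated convergence gives continuity in the policies, and hence in the offers. Affinity holds because the draws are independent.

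Let $y(v,b)$ be the bundle chosen with budget $b$ from the menu of engine $k$ alone. Then $D_k(\sigma_k,0)=\E\, y(v,B)$, while in the presence of the rival $x_k=y(v,B-t_l)$. If $d_k=1$, a more expensive contract is preferred only when it gives more, so $y$ is non-decreasing in $b$ and $\Gamma=1$ works. Otherwise $x_k\le\sum_{b=1}^{\bar b}y(v,b)\le\gamma^{-1}\E[y(v,B)\mid v,s_1,s_2]$, and $\Gamma=1/\gamma$ works.
\end{proof}

\subsection{Mechanisms}
Consider any selling procedure. A single advertiser is negligible. So once the behavior of the others is fixed, the contracts it can reach by changing its own messages form a menu, which may depend on its signal and on a draw by the engine. A stable state of the market is therefore a profile of offers, and a procedure matters only through the profiles at which it comes to rest. We take this as the definition.\footnote{The definition rules out aggregate uncertainty at the time when advertisers choose, and payments that are still random after the choice. Lotteries over bundles are covered, since they can be replaced by their means.}

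\begin{defn}
A \emph{mechanism} of engine $k$ is any set $M_k\subseteq\Sigma_1\times\Sigma_2$ on which $D_k\le S_k$. The \emph{outcomes} of a pair of mechanisms are the elements of $M_1\cap M_2$.
\end{defn}

A mechanism may thus react arbitrarily to the rival's entire offer. The ones we need are more modest. They move through a family of offers until their own market clears. With one keyword, the example to keep in mind is a clock auction that runs along a path of offers while a shadow price rises from zero to a prohibitive level. The next notion extends ``a path from one end to the other'' to several keywords.

Let $X$ be a compact convex set of finite dimension $n$, with relative boundary $\partial X$, and let $Z$ be a compact metric space. We write $H^*$ for \v Cech cohomology with coefficients in $\mathbb Z_2$. A continuous map $f:Z\to X$ is \emph{essential} if $f^*:H^n(X,\partial X)\to H^n(Z,f^{-1}\partial X)$ is not zero. The identity of $X$ is essential, and so is a path that joins the two ends of an interval. A \emph{Kakutani} correspondence is one with a closed graph and nonempty convex values. The following lemma contains all the topology that we use.

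\begin{lem}\label{lem:top}
\begin{enumerate}[(a)]
\item A product of essential maps is essential. A map that is essential on a closed subset is essential. A map that is essential on each of a decreasing sequence of compact sets is essential on their intersection.
\item If $f:Z\to X$ is essential and $G$ is the graph of a Kakutani correspondence from $Z$ to $\Sigma_k$, or to a compact convex subset of a Euclidean space, then $(z,y)\mapsto f(z)$ is essential on $G$.
\item If $f:Z\to X$ is essential and $\Phi$ is a Kakutani correspondence from $Z$ to $X$, then $f(z)\in\Phi(z)$ for some $z$.
\item If closed sets $A_1$ and $A_2$ cover a product of boxes $X_1\times X_2$, then the projection $A_k\to X_k$ is essential for at least one $k$.
\end{enumerate}
\end{lem}
\begin{proof}
Part (a) follows from the K\"unneth formula, functoriality and the continuity of \v Cech cohomology for compact pairs. Part (b) is the Vietoris--Begle theorem: a continuous surjection of compact spaces with contractible fibers induces isomorphisms in cohomology, also relative to a closed set and its preimage. See \cite{Spanier,Bredon} for these facts.

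For (c), passing to the graph of $\Phi$ by (b), we may assume that $\Phi$ is a continuous function. Identify $X$ with a ball and suppose that $f(z)\ne\Phi(z)$ for all $z$. Let $u(z)$ be the point where the ray from $\Phi(z)$ through $f(z)$ leaves the ball. The map $u$ is continuous, takes values in $\partial X$, and equals $f$ on $f^{-1}\partial X$. The linear homotopy gives $f^*=u^*=0$, a contradiction.

For (d), put $Q=X_1\times X_2$, $E_1=\partial X_1\times X_2$ and $E_2=X_1\times\partial X_2$. Let $\omega_k\in H^*(Q,E_k)$ be the pullback of the generator of $H^*(X_k,\partial X_k)$. If $A_k\to X_k$ is not essential, then $\omega_k$ restricts to zero in $H^*(A_k,A_k\cap E_k)\cong H^*(A_k\cup E_k,E_k)$, so it comes from $H^*(Q,A_k\cup E_k)$. If this holds for both $k$, the cup product $\omega_1\smile\omega_2$ comes from $H^*(Q,Q)=0$. But this product is the generator of $H^*(Q,\partial Q)$.
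\end{proof}

\begin{defn}\label{def:clear}
A \emph{clearing mechanism} of engine $k$ has a compact metric space $Z$ of states, a continuous offer $\sigma_k(z)$, and an essential \emph{shadow price} map $c_k:Z\to[0,K]^{d_k}$ for some $K>0$. The top price must be prohibitive: if $c_{kj}(z)=K$, then $D_{kj}(\sigma_k(z),\sigma_l)\le S_{kj}$ for all $\sigma_l$. The mechanism consists of the profiles $\sigma=(\sigma_k(z),\sigma_l)$ such that
\begin{equation}\label{eq:clear}
D_k(\sigma)\le S_k\qquad\text{and}\qquad c_k(z)\cdot\big(S_k-D_k(\sigma)\big)=0 .
\end{equation}
\end{defn}

A clearing mechanism monitors only its own aggregate demand. A uniform-price auction is an example, with the price minus the reserve as shadow price. Because the top price is prohibitive, \eqref{eq:clear} is equivalent to
\begin{equation}\label{eq:proj}
c_k(z)=\proj\big(c_k(z)+D_k(\sigma)-S_k\big),
\end{equation}
where $\proj$ gives the nearest point of the price box.

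An engine should not be able to win by making the market deadlock. We call a mechanism \emph{admissible} if it has an outcome against every clearing mechanism of the rival. This is a mild requirement.

\begin{prop}\label{prop:adm}
Every mechanism that contains a clearing mechanism is admissible. So is every mechanism of the form $\{(\sigma_k(y),\sigma_l):y\in\Psi(y,\sigma_l)\}$, where $y$ ranges over a compact convex set $Y$ of finite dimension, $\sigma_k(\cdot)$ is continuous, and $\Psi$ is a Kakutani correspondence into $Y$.
\end{prop}
\begin{proof}
For two clearing mechanisms, the product of their price maps is essential. Lemma \ref{lem:top}(c) gives a pair of states at which \eqref{eq:proj} holds for both engines. For the second statement, apply the same lemma to the product of the rival's price map and the identity of $Y$.
\end{proof}

The second family covers continuous adjustment of any finite list of prices, reserves, boosts or rationing probabilities.

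\begin{defn}\label{def:eq}
An \emph{equilibrium} is a pair of admissible mechanisms with an outcome $\sigma^*$, such that no engine has an admissible deviation that has an outcome and is strictly profitable in all of its outcomes. It is \emph{strongly robust} if, for both $k$,
\[
r_k(\sigma)\le r_k(\sigma^*)\quad\text{for every }\sigma\in M_l\text{ with }D_k(\sigma)\le S_k .
\]
\end{defn}

The first notion is weak, since a deviator expects the worst continuation. The second is strong, since the deviator may use any mechanism and also pick the continuation. We will see that they have the same outcomes.

\section{The Duopoly Game}\label{sec:duo}

\subsection{The Value of an Engine}
For non-negative shadow prices $c=(c_1,c_2)$ define
\begin{align}
\ell_k(c,\sigma)&=r_k(\sigma)+c_k\cdot\big(S_k-D_k(\sigma)\big)-c_l\cdot\big(S_l-D_l(\sigma)\big),\label{eq:lagr}\\
L_k(c)&=\max_{\sigma_k}\min_{\sigma_l}\ell_k(c,\sigma)=\min_{\sigma_l}\max_{\sigma_k}\ell_k(c,\sigma).\nonumber
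\end{align}
In this zero-sum game there are no supply constraints. Engine $k$ is charged for the supply it uses and is rewarded for the supply its rival uses. By Lemma \ref{lem:basic} and the ordinary minimax theorem \cite{Sion}, $L_k$ is well defined and continuous, and the optimal offers of each player form a Kakutani correspondence in $c$. Put $K_0=\Gamma R/\min_{k,j}S_{kj}$.

\begin{theo}\label{th:minimax}
Let Assumption \ref{as:main} hold, and let $X_i=[0,K_i]^{d_i}$ with $K_1,K_2\ge K_0$. The maximum
\begin{equation}\label{eq:V}
V_k=\max\big\{\alpha:\ \text{the projection }\{c\in X_1\times X_2:L_k(c)\ge\alpha\}\to X_k\text{ is essential}\big\}
\end{equation}
exists and does not depend on $K_1$ and $K_2$. Moreover:
\begin{enumerate}[(i)]
\item Engine $k$ has a clearing mechanism with $r_k\ge V_k$ in every outcome against every mechanism.
\item Engine $l$ has a clearing mechanism with $r_k\le V_k$ in every outcome against every mechanism.
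\end{enumerate}
\end{theo}

With one keyword per engine, picture $L_1$ as a landscape over a rectangle. Engine 1 needs a high route from the side $c_1=0$ to the side $c_1=K_1$. Engine 2 needs a low route between the other two sides. As in the game of Hex, one route exists when the other does not, and $V_1$ is the height of the pass.

\begin{proof}
Take $k=1$ and define $V_1$ at first as a supremum. It is finite, because the projection is essential on the whole box and not on the empty set. By Lemma \ref{lem:top}(a), $\{L_1\ge\alpha\}\to X_1$ is essential for all $\alpha<V_1$, and hence for $\alpha=V_1$. For $\alpha>V_1$ it is not essential, so $\{L_1\le\alpha\}\to X_2$ is essential by Lemma \ref{lem:top}(d). Letting $\alpha$ decrease to $V_1$, we find that
\begin{equation}\label{eq:both}
\{L_1\ge V_1\}\to X_1\quad\text{and}\quad\{L_1\le V_1\}\to X_2\quad\text{are both essential.}
\end{equation}
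Define the state spaces
\begin{align*}
Z_1&=\{(c,\sigma_1):\ L_1(c)\ge V_1,\ \sigma_1\text{ is optimal for the maximizer of }\ell_1(c,\cdot)\},\\
Z_2&=\{(c,\sigma_2):\ L_1(c)\le V_1,\ \sigma_2\text{ is optimal for the minimizer of }\ell_1(c,\cdot)\}.
\end{align*}
In the state $(c,\sigma_i)\in Z_i$, engine $i$ makes the offer $\sigma_i$ and has shadow price $c_i$. Both price maps are essential by \eqref{eq:both} and Lemma \ref{lem:top}(b).

We check that the top prices are prohibitive. Up to a constant, $\ell_1(c,\cdot)$ equals $r_1-c_1\cdot D_1+c_2\cdot D_2$. The value of this game lies in $[0,R]$, since either player can make the null offer. Playing an optimal $\sigma_1$ against the null offer therefore gives $c_1\cdot D_1(\sigma_1,0)\le r_1\le R$. Playing an optimal $\sigma_2$ against the null offer gives $c_2\cdot D_2(\sigma_2,0)\le R$. By Lemma \ref{lem:basic}, in every state of $Z_i$ we have $c_i\cdot D_i\le\Gamma R$ against all offers. So $c_{ij}=K_i$ implies $D_{ij}\le\Gamma R/K_0\le S_{ij}$, and we have two clearing mechanisms.

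Let $\sigma$ be an outcome of the first against any mechanism, reached in the state $(c,\sigma_1)$. The second term of \eqref{eq:lagr} vanishes by \eqref{eq:clear}, and $D_2(\sigma)\le S_2$. Hence
\[
r_1(\sigma)\ge\ell_1(c,\sigma)\ge L_1(c)\ge V_1 .
\]
Let $\sigma$ instead be an outcome of the second, reached in the state $(c,\sigma_2)$. Now the third term vanishes and $D_1(\sigma)\le S_1$. Hence
\[
r_1(\sigma)\le\ell_1(c,\sigma)\le L_1(c)\le V_1 .
\]
Finally, the first mechanism for one box and the second for another have a common outcome by Proposition \ref{prop:adm}. So the value for any box is at most the value for any other.
\end{proof}

We call the mechanisms in (i) and (ii) the \emph{securing} and the \emph{capping} mechanism. Since $V_k$ is monotone in the function $L_k$, it weakly increases with the supply and the data of engine $k$, and weakly decreases with those of its rival.

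The securing mechanism attaches a price $c_l$ to the rival's supply and changes it along the way. The ordinary Lagrangian bound $\max_{c_l}\min_{c_k}L_k$ keeps this price fixed. It can fall short of $V_k$, as the following small market shows. Its menus are restricted, but it has all the properties used in the proof above.

\begin{expl}
Each engine has a single contract, one attention for one unit of money, and offers it to a random fraction of the advertisers. Half of the advertisers accept only engine 1. The others prefer engine 2 and accept engine 1 when engine 2 makes no offer. Let $S_1=3/4$ and $S_2=1/4$. For $c_1\le1$,
\[
L_1(c)=\tfrac12(1-c_1)+\tfrac12\min(1-c_1,c_2)+\tfrac34c_1-\tfrac14c_2 .
\]
For each fixed $c_2$, either $L_1(0,c_2)$ or $L_1(1,c_2)$ is at most $5/8$. Along the path $c_2=\max(1-c_1,0)$, however, $L_1\ge3/4$. As $r_1=D_1\le3/4$ in every outcome, $V_1=3/4$.
\end{expl}

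\subsection{Equilibrium}
\begin{theo}\label{th:eq}
Let Assumption \ref{as:main} hold.
\begin{enumerate}[(i)]
\item There is a strongly robust equilibrium in which each engine monitors only its own aggregate demand. It posts an offer, keeps it if demand lies between a target and its supply, and has a clearing mechanism to fall back on.
\item A profile $\sigma^*$ is an equilibrium outcome if and only if it is feasible and $r_k(\sigma^*)\ge V_k$ for both $k$. Every such profile is the outcome of a strongly robust equilibrium.
\end{enumerate}
\end{theo}
\begin{proof}
(i) Choose $K\ge K_0$ such that $KS_{kj}\ge R+K_0d_l\bar x$ for all $k$ and $j$. Let $A^k$ be the set of prices $c$ with $c_k\in[0,K]^{d_k}$, $c_l\in[0,K_0]^{d_l}$ and $L_k(c)\ge V_k$. By Theorem \ref{th:minimax}, the map $c\mapsto c_k$ is essential on $A^k$. We claim that there are $c^1\in A^1$, $c^2\in A^2$ and a profile $\sigma^*$ such that, for both $k$,
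\begin{equation}\label{eq:fix}
\sigma_k^*\text{ maximizes }\ell_k\big(c^k,(\cdot,\sigma_l^*)\big),\qquad D_k(\sigma^*)\le S_k,\qquad c^k_k\cdot\big(S_k-D_k(\sigma^*)\big)=0 .
\end{equation}

First restrict each engine to a finite set of policies that includes the null policy, so that its offers form a simplex $\Delta_k$. The map $(c^1,c^2,\sigma)\mapsto(c^1_1,c^2_2,\sigma)$ is essential on $A^1\times A^2\times\Delta_1\times\Delta_2$. Lemma \ref{lem:top}(c) gives a point at which, for both $k$, the offer $\sigma_k$ maximizes $\ell_k(c^k,(\cdot,\sigma_l))$ over $\Delta_k$ and $c^k_k=\proj(c^k_k+D_k(\sigma)-S_k)$. Comparing $\sigma_k$ with the null offer gives
\[
c^k_k\cdot D_k(\sigma)\le r_k(\sigma)+c^k_l\cdot D_l(\sigma)\le R+K_0d_l\bar x .
\]
So a keyword priced at $K$ is not over-demanded, and the last two conditions of \eqref{eq:fix} hold. Now let the finite sets increase to dense sets of policies and take a convergent subsequence. By continuity, the limit satisfies \eqref{eq:fix}.

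The profile $\sigma^*$ is feasible, so \eqref{eq:fix} gives
\begin{equation}\label{eq:ir}
r_k(\sigma^*)=\ell_k(c^k,\sigma^*)+c^k_l\cdot\big(S_l-D_l(\sigma^*)\big)\ge L_k(c^k)\ge V_k .
\end{equation}
Let $C_l$ be the capping mechanism of engine $l$, and put
\[
M_l=C_l\cup\big\{(\sigma_k,\sigma_l^*):\ D_l(\sigma^*)\le D_l(\sigma_k,\sigma_l^*)\le S_l\big\}.
\]
Both mechanisms are admissible and contain $\sigma^*$. Take $\sigma\in M_l$ with $D_k(\sigma)\le S_k$. If $\sigma\in C_l$, then $r_k(\sigma)\le V_k\le r_k(\sigma^*)$. Otherwise $\sigma_l=\sigma_l^*$ and $D_l(\sigma)\ge D_l(\sigma^*)$, so
\[
r_k(\sigma)\le\ell_k(c^k,\sigma)+c^k_l\cdot\big(S_l-D_l(\sigma)\big)\le\ell_k(c^k,\sigma^*)+c^k_l\cdot\big(S_l-D_l(\sigma^*)\big)=r_k(\sigma^*).
\]

(ii) In any equilibrium, engine $k$ can deviate to its securing mechanism. This deviation has an outcome, because the rival's mechanism is admissible, and all of its outcomes pay at least $V_k$. Hence $r_k(\sigma^*)\ge V_k$. Conversely, if $\sigma^*$ is feasible and pays each engine at least its value, then the mechanisms $C_l\cup\{\sigma^*\}$ support it as a strongly robust equilibrium.
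\end{proof}

The mechanisms in (i) may have outcomes other than $\sigma^*$, but by strong robustness none of them is better for either engine. Unlike those in (i), the mechanisms in (ii) must recognize the rival's offer, for instance by asking the advertisers.

\subsection{Comparison of Competition and Monopoly}
Return to the market of \cite{LC}, where $d_1=d_2=1$, $\eta=1$ and $v_2=\rho v_1$, and let $0<\underline\rho\le\rho\le1$. If engine 1 owned both supplies and sold them at one price, this price $p_M$ would solve
\[
p_M(S_1+S_2)=\E\big[B\,\one\{v_1>p_M\}\big].
\]
No mechanism lets the leader drive its inferior rival out.

\begin{prop}
In this market, if $\bar x\ge\bar b/(\underline\rho\,p_M)$, then $V_1\ge p_MS_1$ and $V_2\ge\underline\rho\,p_MS_2$.
\end{prop}
\begin{proof}
Let engine 2 run a uniform-price auction with reserve $p=\underline\rho\,p_M$. If it clears above the reserve, it sells out and earns at least $pS_2$. Suppose it clears at the reserve. An advertiser with $v_1>p_M$ has $v_2>p$, so it spends its whole budget. It could move its payment $t_1$ to engine 2, so $v_1x_1\ge\rho v_1t_1/p$, which gives $t_1\le p_Mx_1$. These advertisers thus pay engine 1 at most $p_MS_1$, and they pay engine 2 at least $p_MS_2\ge pS_2$.

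The auction has an outcome against the capping mechanism, so $V_2\ge pS_2$. For engine 1 use the reserve $p_M$. The same comparison gives $t_2\le\rho\,p_Mx_2\le p_Mx_2$, and the rest is unchanged.
\end{proof}

\section{Markets with Binding Budgets}\label{sec:bind}

\subsection{Uniqueness of Revenues}
Theorem \ref{th:eq} leaves room for many equilibrium revenues. This room disappears when purchases are limited by budgets and not by the value of money. Lowering $\eta$ is the same as scaling all values up.

\begin{theo}\label{th:unique}
Under Assumption \ref{as:main} there is a constant $C$, independent of $\eta$, such that $V_1+V_2\ge R-C\eta^{1/3}$. Hence every equilibrium has $V_k\le r_k\le V_k+C\eta^{1/3}$ for both engines, and a monopolist owning both engines would earn at most $C\eta^{1/3}$ more than they do together.
\end{theo}
\begin{proof}
We may assume that $\eta$ is small. Put $\delta=\eta^{2/3}$. Given a menu $m$ of engine 2, define a menu $m'$ that adds a small bonus for each unit of money:
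\[
m'(t')=\{0\}\cup\big\{(1-\delta)x+\delta\bar x(t'/\bar b)\one:\ x\in m(t),\ t\le t'\big\}.
\]
The bonus per unit of money is worth $\beta=\delta\bar x(v_2\cdot\one)/\bar b=\Theta(\delta)$, which exceeds $\eta$. So an advertiser facing $m'$ spends its whole budget.

Fix $B$ and a menu of engine 1. Let $(x,t)$ be the advertiser's choice from both engines under $m$. Its choice under $m'$ derives from a choice $(\tilde x,\tilde t)$ that is affordable under $m$ and maximizes $v\cdot\tilde x-\delta v_2\cdot\tilde x_2-\beta\tilde t_1$. Adding the two optimality inequalities gives $\beta(\tilde t_1-t_1)\le\eta\bar b+\delta v_2\cdot(x_2-\tilde x_2)$. Thus
\begin{equation}\label{eq:pay}
\tilde t_1-t_1\le O(\eta/\delta)+O(|x-\tilde x|).
\end{equation}

For $u\in\R^{d_1+d_2}$, let $f(u)$ be the maximum of $u\cdot y$ over the pairs of bundles $y$ affordable under $m$. Both $v\cdot x$ and $v\cdot\tilde x$ are at least $f(v)-O(\delta)$. Testing $f(v\pm he_j)$ with $x$ and $\tilde x$, where $e_j$ is a unit coordinate vector and $h>0$, we get
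\[
|x_j-\tilde x_j|\le\frac{f(v+he_j)+f(v-he_j)-2f(v)+O(\delta)}{h}
\]
for each coordinate $j$. The function $f$ is convex with slopes in $[0,\bar x]$. So its second difference is non-negative and has integral at most $h^2\bar x$ along each line in direction $e_j$. Since $v$ has a bounded density on a bounded box, $\E|x-\tilde x|=O(h+\delta/h)$. This is $O(\eta^{1/3})$ for $h=\sqrt\delta$.

Let $\sigma_2'$ be the offer $\sigma_2$ with each menu $m$ replaced by $m'$. We have shown, uniformly in $\sigma_1$ and $\sigma_2$, that this replacement changes both demands by $O(\eta^{1/3})$. By \eqref{eq:pay} it raises $r_1$ by at most $O(\eta^{1/3})$. It also makes $\ell_1+\ell_2=r_1+r_2=R$. So for $c\in[0,K_0]^{d_1+d_2}$,
\[
\ell_2\big(c,(\sigma_1,\sigma_2')\big)\ge R-\ell_1\big(c,(\sigma_1,\sigma_2)\big)-C\eta^{1/3}.
\]
Taking $\sigma_2$ optimal for the minimizer of $\ell_1(c,\cdot)$ gives $L_2\ge R-L_1-C\eta^{1/3}$. The set $\{L_2\ge R-V_1-C\eta^{1/3}\}$ therefore contains $\{L_1\le V_1\}$, whose projection to $X_2$ is essential by \eqref{eq:both}. Hence $V_2\ge R-V_1-C\eta^{1/3}$. The other claims follow from Theorem \ref{th:eq}, since total revenue never exceeds $R$.
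\end{proof}

\subsection{Market Shares with One Keyword}\label{sec:one}
In the limit $\eta=0$ with one keyword per engine, both the value and the mechanisms take a simple form. From now on we replace Assumption \ref{as:main} by the following.

\begin{assumption}\label{as:fisher}
We have $d_1=d_2=1$ and $\eta=0$, and menus are not subject to the cap $\bar x$. The ratio $\rho=v_2/v_1$ has any distribution on $(0,\infty)$, and $B$ is independent of $(\rho,s_1,s_2)$. Advertisers break ties arbitrarily.
\end{assumption}

Measure each engine's attentions as fractions of its supply. Then both supplies equal one, and an advertiser maximizes $x_1+wx_2$, where $w=\rho S_2/S_1$.

Consider the following \emph{bidding game}. Player 1 sees $s_1$ and bids $a\ge0$, and player 2 sees $s_2$ and bids $b\ge0$. Player 1 wins if $a>wb$, and player 2 wins otherwise. The winner receives one unit and pays its bid \emph{to the loser}. So the payoffs sum to one, and player 1 gets
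\[
J(a,b,w)=(1-a)\one\{a>wb\}+b\,\one\{a\le wb\}.
\]
A \emph{bid lottery} assigns to each signal an atomless distribution on $(0,2]$. Ties have probability zero when either player uses one.

\begin{lem}\label{lem:bid}
There are numbers $\varphi_1,\varphi_2$ with $\varphi_1+\varphi_2=1$ such that, for every $\varepsilon>0$, player $k$ has a bid lottery that earns at least $\varphi_k-\varepsilon$ against every strategy. If both signals reveal $\rho$, then $\varphi_k=\varphi_k^\circ$, where
\begin{equation}\label{eq:full}
\varphi_1^\circ=\E\Big[\frac{S_1}{S_1+\rho S_2}\Big],\qquad\varphi_2^\circ=\E\Big[\frac{\rho S_2}{S_1+\rho S_2}\Big].
\end{equation}
\end{lem}
\begin{proof}
Let $\delta>0$ be small and let $\xi$ be an independent uniform variable on $[-\delta,\delta]$. Replace $w$ by $we^\xi$ and restrict bids to $[\delta,1]$. The expected payoff is now continuous, so this game has a value $\varphi^\delta$ and optimal mixed strategies.

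For $a\le1$ and any $w'$, we have $J(a,b,w')\ge J(a,1,w')$ if $b>1$, and $J(a,b,w')\ge J(a,\delta,w')-\delta$ if $b<\delta$. So player 1's optimal strategy earns at least $\varphi^\delta-\delta$ against unrestricted bids. In the original game let player 1 bid $ae^{-\xi}$ in place of $a$. This is a bid lottery. It produces the same winner as the perturbed game and changes the payoff by at most $e^\delta-1$. It therefore secures $\varphi^\delta-O(\delta)$. In the same way player 2 secures $1-\varphi^\delta-O(\delta)$ by bidding $be^\xi$. Playing such lotteries for different $\delta$ against each other shows that $\varphi^\delta$ converges as $\delta\to0$. Let $\varphi_1$ be the limit.

If player 2 knows $w$, the bid $1/(1+w)$ earns at least $w/(1+w)$ whether it wins or loses, so $\varphi_2\ge\varphi_2^\circ$. Likewise the bid $w/(1+w)$ gives $\varphi_1\ge\varphi_1^\circ$. Both pairs sum to one, so they are equal.
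\end{proof}

A bid lottery defines a \emph{token mechanism}. For each advertiser the engine draws a rate from the lottery of its signal, and sells it tokens at that rate per unit of money. The supply is then divided in proportion to the tokens. In other words, each token is worth $\lambda>0$ attentions, and the mechanism rests when its demand equals one. Under Assumption \ref{as:fisher} we call a mechanism admissible if it has an outcome against every token mechanism, and we keep Definition \ref{def:eq}.

\begin{theo}\label{th:token}
Let Assumption \ref{as:fisher} hold. Token mechanisms are admissible. If a bid lottery secures $\varphi$ in the bidding game, its token mechanism earns at least $\varphi R$ in every outcome against every mechanism. Consequently, every equilibrium has $r_k=\varphi_kR$, and for each $\varepsilon>0$ there is a pair of token mechanisms from which no deviation gains more than $\varepsilon$ in any outcome.
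\end{theo}
\begin{proof}
Take two token mechanisms with rates $a$ and $b$ and token values $\lambda_1=\theta\lambda_2$. Then
\[
D_1-D_2=R\lambda_2\big(\theta\,\E[a\one\{\theta a>wb\}]-\E[b\one\{\theta a<wb\}]\big).
\]
The bracket is continuous in $\theta$, negative for small $\theta$ and positive for large $\theta$. At a root the two demands are equal and positive, and a suitable $\lambda_2$ makes them equal to one. This proves admissibility.

Now let engine 1 use a token mechanism, and take any outcome, with token value $\lambda$. Consider an advertiser with budget $B$ and rate $a$. Let $q(t)$ be the most that its menu at engine 2 gives for a payment of at most $t$. Write the slopes of the least concave majorant $\hat q$ of $q$ on $\{0,\dots,B\}$ as $\lambda b_1\ge\dots\ge\lambda b_B\ge0$.

Almost surely $a\ne wb_i$ for all $i$. Then $\lambda a(B-t)+w\hat q(t)$ has the unique maximizer $t=|\{i:wb_i>a\}|$. This is a vertex of $\hat q$, where $\hat q=q$. So the advertiser pays this $t$ to engine 2 and the rest to engine 1, and
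\[
t_1-\frac{x_1}{\lambda}+\frac{x_2}{\lambda}=\sum_{i=1}^BJ(a,b_i,w).
\]
For fixed $B$ and $i$, the number $b_i$ depends only on the signal and the draw of engine 2, so it is a strategy in the bidding game. As $B$ is independent of $(w,s_1,s_2)$, each term has conditional expectation at least $\varphi$. Thus $r_1-(D_1-D_2)/\lambda\ge\varphi R$. Since $D_1=1\ge D_2$, we get $r_1\ge\varphi R$. The case of engine 2 is symmetric.

By Lemma \ref{lem:bid}, engine $k$ can therefore secure $(\varphi_k-\varepsilon')R$ for any $\varepsilon'>0$, and in doing so it holds its rival to $(\varphi_l+\varepsilon')R$. The last two claims follow.
\end{proof}

These shares can be far from the uniform-price prediction.

\begin{expl}
Engine 2 has a fraction $\alpha$ of the total supply. A fraction $\alpha$ of the advertisers have $\rho=1$, the others have $\rho$ close to zero, and both engines know who is who. With uniform clearing prices, as in \cite{LC}, the two prices are equal and engine 2 has the revenue share $\alpha$. By \eqref{eq:full}, its share under mechanism competition is close to $\alpha^2$. The leader serves its captive advertisers with very little supply and uses the rest to compete for the others.
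\end{expl}

\subsection{Effect of Data}
The leading engine may also know much more than its rival. We now find exactly how far this can move the shares from \eqref{eq:full}. Define $e_2=1/2$ and
\begin{equation}\label{eq:rec}
2n\,e_n=(n-3)e_{n-1}+\frac{n+1}{2}\sum_{i=2}^{n-1}e_ie_{n+1-i}\quad(n\ge3),\qquad g(u)=2u-\sum_{n\ge2}e_nu^n .
\end{equation}

\begin{lem}\label{lem:ode}
The series $g$ has radius of convergence greater than one. On $[0,1]$ it is strictly concave and strictly increasing, and it satisfies
\begin{equation}\label{eq:ode}
\big(g(u)-u^2\big)g'(u)=2(1-u)g(u).
\end{equation}
The constant $\kappa=1/g(1)$ satisfies $0.75<\kappa<0.77$.
\end{lem}
\begin{proof}
The recursion \eqref{eq:rec} is obtained by comparing coefficients in \eqref{eq:ode}. It gives $0<e_n\le\frac43\sum_{i=2}^{n-1}e_ie_{n+1-i}$ for $n\ge3$. By comparison with the Catalan numbers, the radius of convergence $u_*$ is positive. On $[0,u_*)$ the function $g$ is strictly concave and solves \eqref{eq:ode}.

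Near zero $g(u)>u$. Suppose there is a first point $u_0\in(0,\min(u_*,1)]$ with $g(u_0-)=u_0$. Strict concavity gives $g'(u_0-)<1$. If $u_0<1$, however, \eqref{eq:ode} gives $g'(u_0-)=2$. If $u_0=1$, then $g$ increases to $1$, and \eqref{eq:ode} gives $g'(u)\ge2g(u)/(1+u)\to1$. Both cases are contradictions, so $g(u-)>u\ge u^2$ on $(0,\min(u_*,1)]$.

If $u_*\le1$, the differential equation is thus regular at $(u_*,g(u_*-))$, and $g$ extends analytically through $u_*$. This contradicts Pringsheim's theorem, by which a power series with non-negative coefficients is singular at its radius of convergence. So $u_*>1$. By \eqref{eq:ode}, $g'>0$ on $[0,1)$ and $g'(1)=0$, that is, $\sum ne_n=2$.

To five decimals, $e_2,\dots,e_9$ are $0.5$, $0.08333$, $0.03646$, $0.02031$, $0.01277$, $0.00865$, $0.00615$ and $0.00453$. Their sum lies in $(0.6721,0.6723)$, and $\sum_{n\le9}ne_n>1.724$. Hence $0<\sum_{n\ge10}e_n<0.0276$, and $1.30<g(1)<1.33$.
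\end{proof}

\begin{theo}\label{th:data}
Under Assumption \ref{as:fisher}, $\varphi_k\ge\kappa\,\varphi_k^\circ$ for both engines, whatever their data. The revenue $\kappa\varphi_k^\circ R$ is secured by one fixed token mechanism, which uses no data and no knowledge of the distributions or of the rival's supply. The constant $\kappa$ is the largest possible.
\end{theo}
\begin{proof}
By symmetry take $k=2$, and note that $\varphi_2^\circ=\E[w/(1+w)]$. Suppose player 2 draws $b$ from a distribution $F$, and player 1 bids $wz$, where $z$ is not an atom of $F$. Player 2 then earns
\begin{equation}\label{eq:XY}
wX+Y,\qquad\text{where }X=zF(z)\text{ and }Y=\E\big[(1-b)\one\{b>z\}\big].
\end{equation}

\emph{The guarantee.} Draw $u\in[0,1]$ with distribution function $\kappa g(u)$ and bid $u^2/g(u)$. By concavity of $g$, this bid increases strictly from $0$ to $\kappa$, so we have a bid lottery. For $z=u^2/g(u)$ we get $X=\kappa u^2$, and by \eqref{eq:ode}
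\[
Y=\kappa\int_u^1\Big(1-\frac{y^2}{g(y)}\Big)g'(y)\,dy=\kappa(1-u)^2 .
\]
So the payoff is $\kappa(wu^2+(1-u)^2)\ge\kappa w/(1+w)$. For $z>\kappa$ it is $wz>\kappa w$. The lottery thus earns at least $\kappa w/(1+w)$ for every $w$ and every opposing bid. Theorem \ref{th:token} turns it into the required mechanism.

\emph{Optimality.} Suppose that $\varphi_2\ge\kappa'\varphi_2^\circ$ for some $\kappa'>0$ in every market where $w$ takes finitely many values, engine 1 knows $w$, and engine 2 has no data. We show that $\kappa'\le\kappa$.

For a distribution $F$ on $[0,2]$, let $U(F,w)$ be the infimum of player 2's payoff over the bids of player 1, where a tie is given the larger of its two possible payoffs. The function $U$ is concave and upper semicontinuous in $F$. By Lemma \ref{lem:bid}, for each finitely supported distribution of $w$,
\[
\max_F\ \E\big[U(F,w)-\kappa'w/(1+w)\big]\ge0 .
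\]
By Sion's minimax theorem \cite{Sion}, for each finite set of values of $w$ there is one $F$ with $U(F,w)\ge\kappa'w/(1+w)$ on that set. By compactness, one $F$ works for all $w>0$.

Let $b(q)$ be the quantile function of this $F$, and put $X(q)=qb(q)$ and $Y(q)=\int_q^1(1-b)$. For every $q\in(0,1)$ and $w>0$,
\[
wX(q)+Y(q)\ge\kappa'w/(1+w).
\]
Indeed, if $b(q)>0$, then $(X(q),Y(q))$ is a convex combination of the two one-sided limits of the pair in \eqref{eq:XY} at $z=b(q)$. If $b(q)=0$, it dominates the right limit at zero. Letting $w\to0$ shows that $Y(q)\ge0$. Multiplying by $1+1/w$ and minimizing over $w$ then gives $\sqrt{X(q)}+\sqrt{Y(q)}\ge\sqrt{\kappa'}$.

Define the Lipschitz function $y(\tau)=Y(\kappa'\tau)/\kappa'$ on $[0,1/\kappa']$. It has $y(1/\kappa')=0$, and $y(0)\ge1$ because $X(q)\to0$ as $q\to0$. For almost all $\tau$,
\[
y'(\tau)=b(\kappa'\tau)-1\ge\frac{\max\big(1-\sqrt{y(\tau)},0\big)^2}{\tau}-1 .
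\]
By \eqref{eq:ode}, the function $y_*$ defined by $y_*(g(u))=(1-u)^2$ satisfies this with equality, and $y_*(0)=1$. The right side is non-increasing in $y$, so $y_*-y$ cannot increase while it is positive. Hence $y\ge y_*$ wherever both are defined. Since $y_*>0$ on $[0,g(1))$ and $y(1/\kappa')=0$, we conclude that $1/\kappa'\ge g(1)$.
\end{proof}

\section{Conclusion and Future Work}\label{sec:concl}
We have studied a large sponsored search market in which two engines with limited supply choose their own mechanisms. Under Assumption \ref{as:main} each engine has a value, a strongly robust equilibrium exists, and the two values describe all equilibrium outcomes. As budgets become the binding constraint, equilibrium revenues become unique and the revenue gain from a merger vanishes. Under Assumption \ref{as:fisher} the shares are set mainly by supply and technology, through \eqref{eq:full}. A disadvantage in data about advertisers costs an engine less than a quarter of that share.

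Several questions remain open. The duality behind Theorem \ref{th:minimax} has two sides, and we do not know whether strongly robust equilibria always exist with three or more engines. We give no efficient algorithm for $V_k$. With several keywords on both sides, our clearing mechanisms are defined by cohomology mod 2. Any other field would serve in the proofs, and we do not know whether it could give a different value. Under Assumption \ref{as:fisher} we have shown that revenues are unique, but we have constructed only approximate equilibria. Finally, it would be useful to extend the analysis to finitely many advertisers and to uncertainty about aggregate demand.

\begin{thebibliography}{99}\small
\bibitem{APSZ} G. Aggarwal, A. Perlroth, A. Schvartzman and M. Zhao. Platform competition in the autobidding world. arXiv:2405.02699, 2024.
\bibitem{APZ} G. Aggarwal, A. Perlroth and J. Zhao. Multi-channel auction design in the autobidding world. arXiv:2301.13410, 2023.
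\bibitem{ACMP2} A. Attar, E. Campioni, T. Mariotti and A. Pavan. Keeping the agents in the dark: Private disclosures in competing mechanisms. CEPR Discussion Paper 16807, 2021.
\bibitem{ACMP1} A. Attar, E. Campioni, T. Mariotti and G. Piaser. Competing mechanisms and folk theorems: Two examples. \emph{Games and Economic Behavior} 125, 2021.
\bibitem{AHI} G. Avni, T. A. Henzinger and R. Ibsen-Jensen. Infinite-duration poorman-bidding games. \emph{WINE}, 2018.
\bibitem{BGLS} M. Babaioff, Y. Grofman, B. Lucier and R. R. Saxena. On competing sellers with substitutable goods. arXiv:2611.06595, 2026.
\bibitem{Bredon} G. E. Bredon. \emph{Sheaf Theory}, 2nd edition, Chapter II. Springer, 1997.
\bibitem{EP} L. G. Epstein and M. Peters. A revelation principle for competing mechanisms. \emph{Journal of Economic Theory} 88, 1999.
\bibitem{Fried} L. Friedman. Game-theory models in the allocation of advertising expenditures. \emph{Operations Research} 6, 1958.
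\bibitem{Gale} D. Gale. The game of Hex and the Brouwer fixed-point theorem. \emph{American Mathematical Monthly} 86, 1979.
\bibitem{Han} S. Han. Strongly robust equilibrium and competing-mechanism games. \emph{Journal of Economic Theory} 137, 2007.
\bibitem{LT} J. Li and P. Tang. Price competition in linear Fisher markets: Stability, equilibrium and personalization. arXiv:2407.11869, 2024.
\bibitem{LHFBT} D. X. Lin, D. Hall, G. Fikioris, S. Banerjee and \'E. Tardos. Online resource sharing: Better robust guarantees via randomized strategies. arXiv:2505.13824, 2025.
\bibitem{LC} J. Liu and D.-M. Chiu. Mathematical modeling of competition in sponsored search market. arXiv:1006.1019, 2010.
\bibitem{McAfee} R. P. McAfee. Mechanism design by competing sellers. \emph{Econometrica} 61, 1993.
\bibitem{MSR} J. Morgan, K. Steiglitz and G. Reis. The spite motive and equilibrium behavior in auctions. \emph{Contributions to Economic Analysis and Policy} 2, 2003.
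\bibitem{PST} R. Paes Leme, B. Sivan and Y. Teng. Why do competitive markets converge to first-price auctions? \emph{The Web Conference}, 2020.
\bibitem{Peck} J. Peck. Competing mechanisms with multi-unit consumer demand. \emph{Journal of Economic Theory} 177, 2018.
\bibitem{Peters} M. Peters. Common agency and the revelation principle. \emph{Econometrica} 69, 2001.
\bibitem{PT} M. Peters and C. Troncoso-Valverde. A folk theorem for competing mechanisms. \emph{Journal of Economic Theory} 148, 2013.
\bibitem{Sion} M. Sion. On general minimax theorems. \emph{Pacific Journal of Mathematics} 8, 1958.
\bibitem{Spanier} E. H. Spanier. \emph{Algebraic Topology}, Chapter 6. McGraw-Hill, 1966.
\bibitem{THZ} I. Tsaknakis, M. Hong and S. Zhang. Minimax problems with coupled linear constraints: Computational complexity, duality and solution methods. arXiv:2110.11210, 2021.
\bibitem{Vit} C. Viterbo. Symplectic topology as the geometry of generating functions. \emph{Mathematische Annalen} 292, 1992.
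\bibitem{Yam} T. Yamashita. Mechanism games with multiple principals and three or more agents. \emph{Econometrica} 78, 2010.
\end{thebibliography}

\end{document}
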